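# The Value Function of Maximum Multicommodity Flows Over Time with and without Intermediate Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with transit times, the amount of flow that can be delivered depends on the time available. For one commodity this dependence is convex. For several commodities that may not wait at intermediate nodes, Groß and Skutella (ESA 2012) observed that additional time can be worthless. We ask which functions of the time horizon can occur at all, for integral transit times and horizons. On every finite range of horizons, and with an unrestricted number of commodities, these are exactly the superadditive functions if storage is forbidden, and exactly the star-shaped functions if it is allowed. Over all horizons, two commodities suffice to make it undecidable whether the value without storage increases strictly from a given horizon on, and whether storage ever helps. We also determine how much flow is lost if storage is forbidden while the horizon is stretched by a factor $1<\alpha<2$. The worst-case factor is $\Lambda(\alpha/(\alpha-1))$, where $\Lambda$ interpolates $\log_2$ linearly between the powers of two.

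## 1 Introduction

Approximation algorithms for flows over time usually relax the time horizon, the flow value, or both. To convert one kind of guarantee into another, one has to know how much flow an extension of the horizon is worth. For a fixed network and fixed commodities, let $F(T)$ be the maximum amount of flow that can be sent within time horizon $T$ without intermediate storage. Let $W(T)$ be the maximum if flow may wait at intermediate nodes. We call $F$ and $W$ the *value functions* of the instance and ask which laws they obey.

**Results from the literature.** For a single commodity, Ford and Fulkerson [8] show that $F=W$ and that this function is convex and eventually affine. For several commodities, Bellmore and Vemuganti [2] show that temporally repeated flows are optimal up to an additive constant for large horizons. Hall, Hippler, and Skutella [11] prove that multicommodity flow over time is NP-hard.

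Fleischer and Skutella [7, Lemma 4.8] prove a scaling law for flows with storage: $W(T)/T$ is non-decreasing. It allows their approximation scheme to trade a small loss of flow for a small amount of time. Groß and Skutella [9] give an approximation scheme without storage that relaxes both the horizon and the value. They show that the scaling law fails in this model, using three commodities with $F(3)=F(4)=3$. We say that $F$ has a *plateau at* $T$ if $F(T)=F(T+1)>0$.

The two value functions are related by $W(T)\le F(2T)$, as shown in [7], and the factor 2 cannot be reduced [10]. For $1<\alpha<2$, the averaging argument of [7] gives $W(T)\le F(\alpha T)/(\alpha-1)$. We are not aware of a better bound in the literature.

**Contribution of this paper.** The example in [9] raises the question of what replaces the scaling law when storage is forbidden. Two flows can be sent one after the other, so $F$ is superadditive. In Section 3.2 we show that there is no further law on any finite range of horizons, provided that the number of commodities is unrestricted. In the same sense, the scaling law is the only law for $W$. Thus one commodity, several commodities with storage, and several commodities without storage correspond to the classical hierarchy of convex, star-shaped, and superadditive functions [4].

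We then consider all horizons for one fixed network. In Sections 3.3 and 3.4 we construct two-commodity networks whose plateaus record the steps at which a given counter machine is in a marked state. Hence it is undecidable whether a plateau occurs beyond a given horizon. The construction uses an auxiliary problem on linear inequalities, which we treat in Section 2.

In Section 4 we compare $F$ with $W$. It is undecidable whether the two functions coincide, even for two commodities in an acyclic network. Their worst-case ratio, however, can be found exactly. For $1<\alpha<2$ we replace the factor $1/(\alpha-1)$ by the optimal one, which is at most $\log_2(\alpha/(\alpha-1))$. Without additional time, the optimal factor for $k$ commodities is $k$.

## 2 The Linear Run Problem

This section concerns sequences of vectors in which consecutive members satisfy fixed linear inequalities. In program analysis such systems are called linear constraint loops [3]. The section serves as a tool for Section 3, and we claim no novelty for its methods.

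**Definition 1.** *A* system *is a polytope $R\subseteq[0,1]^d\times[0,1]^d$, $d\ge2$, that is given by rational inequalities and contains the origin. A* run of length $n\ge0$ *is a sequence $x^0,\dots,x^n\in[0,1]^d$ with*
$$x^0_1\ge\tfrac12,\qquad (x^{t-1},x^t)\in R\quad(1\le t\le n),\qquad x^n_2=0.$$
*The linear run problem asks for which $n$ a run of length $n$ exists.*

A run of length 0 always exists. We show that the other lengths can encode a computation.

A *counter machine* $M$ has finitely many counters, initially zero, and finitely many states. One state is initial, and some states are *marked*. Each state carries one instruction. An *increment* raises a counter and moves to a given state. A *test* branches on whether a counter is zero, and decrements the counter if it is not. Halting is modeled by a state that is never left, and it is undecidable whether this state is reached [13].

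Let $S(M)$ be the set of all $n\ge1$ such that $M$ is in a marked state after $n$ steps. For example, $S(M)$ can be the set of positive squares, since moving the content $m$ of one counter to another and adding one can be made to take $2m+3$ steps.

Simulating machines by piecewise linear recurrences is a well-known technique [1, 14]. We need the following version, in which maxima are taken coordinatewise and $\mathbf 1$ is the all-ones vector.

**Lemma 1.** *Given $M$, one can compute a rational square matrix $B$ and a rational vector $\eta^0\ge0$ such that the sequence $\eta^t:=\max(0,B\eta^{t-1})$ satisfies $S(M)=\{n\ge1\mid \eta^n_1=0\}$. We may assume that $\sum_{i,j}|B_{ij}|\le\frac14$ and $\mathbf 1\cdot\eta^0\le1$.*

*Proof.* We describe a configuration by the following coordinates: the counter values $c_j$, the indicator $b_q$ of each state $q$, and, for each state $q$ that tests a counter $j$, the number $z_q:=\max(0,b_q-c_j)$. As the first coordinate we add the sum of $b_q$ over all unmarked states.

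The indicator that a given transition is taken is $b_q$ for an increment, and $z_q$ or $b_q-z_q$ for a test. Hence the new counter values, the new state indicators, and the new first coordinate are linear in the old coordinates. They are also non-negative, so taking the maximum with 0 does not change them. Each new $z_q$ is then the maximum of 0 and a linear function of the old coordinates. This defines $B$.

Scaling $B$ and $\eta^0$ by positive numbers multiplies each $\eta^t$ by a positive number, which gives the last claim. □

The recurrence is not a convex condition. We enforce it by adding dual variables and requiring the duality gap to vanish.

**Lemma 2.** *Let $n\ge1$. Then $\eta^n_1=0$ if and only if there are vectors $y^t,p^t$ and numbers $\rho^t$, for $0\le t\le n$, with all entries in $[0,1]$ and*
$$y^t\ge By^{t-1},\quad p^{t-1}\le\tfrac12\mathbf 1+B^{\top}p^t,\quad \rho^{t-1}=\rho^t+\tfrac12\mathbf 1\cdot y^t\qquad(1\le t\le n),\tag{1}$$
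$$y^0=\eta^0,\qquad \rho^0\le p^0\cdot B\eta^0,\tag{2}$$
$$p^n=0,\qquad y^n_1=0.\tag{3}$$

*Proof.* Denote the slacks in (1) by $w^t:=y^t-By^{t-1}$ and $q^t:=\frac12\mathbf 1+B^\top p^t-p^{t-1}$. If $y^0=\eta^0$, $p^n=0$, and the equations in (1) hold, then
$$\sum_{t=1}^n\big(p^{t-1}\cdot w^t+q^t\cdot y^t\big)=\sum_{t=1}^n\big(\tfrac12\mathbf 1\cdot y^t+p^t\cdot By^t-p^{t-1}\cdot By^{t-1}\big)=\rho^0-\rho^n-p^0\cdot B\eta^0.\tag{4}$$

Suppose that (1)–(3) hold. The right side of (4) is at most 0, and every product on the left is non-negative. So all these products vanish. Since $p^{t-1}+q^t=\frac12\mathbf 1+B^\top p^t\ge\frac14\mathbf 1$, we have $w^t_i=0$ or $y^t_i=0$ for every $i$. Thus $y^t=\max(0,By^{t-1})$ for all $t$, and $\eta^n_1=y^n_1=0$.

Conversely, let $\eta^n_1=0$. Put $y^t:=\eta^t$ and $\rho^t:=\frac12\sum_{s=t+1}^n\mathbf 1\cdot y^s$. These values lie in $[0,1]$ because $\mathbf 1\cdot\eta^t\le4^{-t}$. Starting from $p^n:=0$, let $p_i^{t-1}:=\frac12+(B^\top p^t)_i$ if $w^t_i=0$, and $p_i^{t-1}:=0$ otherwise. These values lie in $[0,\frac34]$, and (1) and (3) hold. As $w_i^t>0$ implies $y^t_i=0$, the left side of (4) is zero. This gives (2). □

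**Theorem 1.** *Given a counter machine $M$, one can compute a system that has a run of length $n\ge1$ if and only if $n\in S(M)$.*

*Proof.* Use vectors $x=(x_1,x_2,y,p,\rho)$ and impose (1) on a pair $(x,x')$. Write (2) and (3) as inequalities $h\ge0$ with affine functions $h$, and let $K$ bound all $|h|$ on the unit cube. Add the constraints $h(x)\ge-K(1-2x_1)$ for (2) and $h(x')\ge-Kx'_2$ for (3).

The origin is feasible, and every run of positive length satisfies (1)–(3). Conversely, a solution of (1)–(3) becomes a run if we set $x_1=\frac12$ in the first vector and $x_1=0$ in all others, and $x_2=0$ in the last vector and $x_2=1$ in all others. □

## 3 The Value Function without Intermediate Storage

### 3.1 Preliminaries

An *instance* is a directed graph with rational capacities $u_a\ge0$, transit times $\tau_a\in\mathbb N_0$, and a source $s_i$ and sink $t_i$ for each commodity $i$. No arc enters a source or leaves a sink. We use the discrete time model, in which horizon $T$ consists of the time steps $0,\dots,T-1$. For integral $T$ it gives the same values as the continuous model [7, 9].

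A *particle* of commodity $i$ is an $s_i$-$t_i$-sequence of arcs $(a_1,\dots,a_r)$, not necessarily simple, together with integral entry times $\theta_1,\dots,\theta_r$ such that
$$\theta_1\ge0,\qquad \theta_{j+1}\ge\theta_j+\tau_{a_j},\qquad \theta_r+\tau_{a_r}\le T-1.$$
It *waits* if one of the middle inequalities is strict. A *flow* assigns non-negative amounts to finitely many particles such that, in each time step, at most $u_a$ units enter arc $a$. Repeated entries are counted with multiplicity. The value of a flow is the sum of the amounts. Then $W(T)$ is the maximum value of a flow, and $F(T)$ is the maximum value of a flow in which no particle waits. By flow decomposition in the time-expanded network, this agrees with the usual arc-based definitions.

Our constructions use the following conventions.

- A *gate* is an arc of transit time 0 with end nodes of its own. An arc *to* a gate ends at its tail, and an arc *from* a gate starts at its head.
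- A *ring of size* $j$ consists of $j$ cyclically ordered gates and an arc of transit time 1 from each gate to the next.
- Unspecified transit times are 0. Unspecified capacities are integers, independent of $T$, that are large enough for the flows we construct. No upper bound uses them.

The second part of the next lemma is the discrete form of [7, Lemma 4.8].

**Lemma 3.** *Every instance satisfies $F(T+T')\ge F(T)+F(T')$, and $W(T)/T$ is non-decreasing for $T\ge1$.*

*Proof.* A flow with horizon $T$ and a flow with horizon $T'$ that is delayed by $T$ use disjoint time steps. This proves the first part.

For the second, take a flow with horizon $T$ and some $h\in\{0,\dots,T\}$, and increase all entry times $\theta\ge h$ by one. The result is a flow with horizon $T+1$ that enters no arc at time $h$. The sum of these $T+1$ flows, divided by $T$, is therefore feasible. □

### 3.2 Realizing a Given Function

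Let $g:\{0,\dots,N\}\to\mathbb Q_{\ge0}$ with $g(0)=0$. We call $g$ *superadditive* if $g(T+T')\ge g(T)+g(T')$ whenever $T+T'\le N$, and *star-shaped* if $g(T)/T$ is non-decreasing for $T\ge1$.

For superadditive $g$ we build a network that acts like a single machine, on which a job of duration $j$ yields $g(j)$ units of flow.

**Lemma 4.** *If $g$ is superadditive, some instance has $F(T)=g(T)$ for all $T\le N$.*

*Proof.* Let $J:=\{j\mid g(j)>0\}$. We may assume that $J\ne\emptyset$. Choose a rational $c>0$ such that $m_j:=c/g(j)$ is an integer for all $j\in J$, and let
$$\Gamma:=\prod_{j\in J}\mathbb Z/\big((N+1)m_j\big)\mathbb Z,$$
with unit vectors $e_j$. For each $x\in\Gamma$ there is a gate of capacity $c/|\Gamma|$. For each $j\in J$, an arc called a *$j$-link* leads from gate $x$ to gate $x+e_j$. Its transit time is 1 if $x_j\equiv-1\pmod{m_j}$, and 0 otherwise.

For each $j\in J$ and each $x$ with $x_j\equiv0\pmod{m_j}$ there is a commodity $(j,x)$. Its source has an arc to gate $x$, and its sink has an arc from gate $x+(jm_j-1)e_j$. The *straight path* of this commodity uses $jm_j-1$ links, all of them $j$-links. It has transit time $j-1$ and enters $m_j$ gates in each of $j$ consecutive time steps.

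The end points of a sequence determine its number of $i$-links modulo $(N+1)m_i$. Hence any other sequence of this commodity contains at least $(N+1)m_i$ many $i$-links for some $i$. Its transit time is then at least $N+1$. So only straight paths can be used when $T\le N$.

For $T\in J$, send $c/|\Gamma|$ units of every commodity $(T,x)$ at time 0. In each time step $\theta<T$, gate $y$ is entered by exactly one of these commodities, namely the one with $x=y-(\theta m_T+(y_T\bmod m_T))e_T$. The flow is thus feasible. There are $|\Gamma|/m_T$ such commodities, so its value is $c/m_T=g(T)$. For $T\notin J$, the inequality $F(T)\ge g(T)$ is trivial.

For the upper bound, charge $(g(\theta+1)-g(\theta))/c$ per unit of flow that enters a gate at time $\theta$. This price is non-negative by superadditivity. A unit of commodity $(j,x)$ that starts at time $\theta$ pays
$$m_j\,\frac{g(\theta+j)-g(\theta)}{c}\ \ge\ \frac{m_j\,g(j)}{c}=1.$$
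The gates have total capacity $c$, so the charges within horizon $T$ add up to at most $g(T)$. Hence $F(T)\le g(T)$. □

**Lemma 5.** *If $g$ is star-shaped, some instance has $W(T)=g(T)$ for all $T\le N$.*

*Proof.* Take a ring of size $j$ with gates of capacity $u$. At each gate starts a commodity that has to pass all $j$ gates. For $T<j$ no flow can be sent. Starting all commodities at time 0 gives $W(j)\ge uj$, and so $W(T)\ge uT$ for $T\ge j$ by Lemma 3. Equality holds, because each particle enters at least $j$ gates, while the gates admit $juT$ units in total.

Now take the disjoint union of these instances for $j=1,\dots,N$. Use $u=g(1)$ for $j=1$ and $u=g(j)/j-g(j-1)/(j-1)$ for $j\ge2$. The values add up to $g(T)$. □

Lemmas 3–5 yield the characterization.

**Theorem 2.** *Let $g:\{0,\dots,N\}\to\mathbb Q_{\ge0}$ with $g(0)=0$. There is an instance, with any number of commodities, for which $F=g$ on $\{0,\dots,N\}$ if and only if $g$ is superadditive. There is one for which $W=g$ on $\{0,\dots,N\}$ if and only if $g$ is star-shaped.*

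### 3.3 Encoding Runs by Two Commodities

We now translate a system $R$ into a network, which we call the *core*. Commodity 1 chooses the vectors of a run, and commodity 2 checks the inequalities. This division of labor goes back to the static reductions of Even, Itai, and Shamir [6] and Itai [12]. Variables are copied around a cycle, as in the work of De Loera and Onn [5].

For a pair $(x,x')$, we call $x_i$ and $1-x_i$ *old literals*, and $x'_i$ and $1-x'_i$ *new literals*. After clearing denominators, each inequality of $R$ becomes a *clause*: a sum of literals, with repetitions, must be at least an integer *threshold* $b$. We discard clauses with $b\le0$. To every other clause we add $b$ copies each of $x_1$ and $1-x_1$, and we double its threshold. This leaves $R$ unchanged. Afterwards, the number of old literals in each of these *ordinary* clauses is at least its threshold.

We add two further clauses of threshold 1. The *start clause* contains the literal $x'_1$ twice. The *end clause* contains the literal $1-x'_2$. Every occurrence of a literal in a clause gets its own gate of capacity 1, which is called old or new accordingly. The end clause gets an additional new gate $a^*$ of capacity 1.

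The core has terminals $s',t_1,s_2,t'$ and consists of the following parts.

- **Variables.** For each coordinate $i$, take a sufficiently large $r$ and nodes $v_h,w_h$ for $h\in\mathbb Z/r\mathbb Z$. Add arcs $(s',v_h)$ and $(w_h,t_1)$ of capacity 1. Add a *straight lane* from $v_h$ to $w_h$ and a *crossing lane* from $v_h$ to $w_{h+1}$, both paths of transit time 0. The gates of $1-x_i$ and $1-x_i'$ lie on distinct straight lanes. The gates of $x_i$ and $x_i'$ lie on distinct crossing lanes.
- **The gate $a^*$.** Add a node $v$, an arc $(s',v)$ of capacity 1, a lane from $v$ through $a^*$ to $t_1$, and a *bypass* $(v,t_1)$ of transit time 4.
- **Clauses.** For each clause, add a node $c$ and an arc $(c,t')$ whose capacity is the threshold. For each gate of the clause, add an arc from $s_2$ to the gate and an arc from the gate to $c$. Their transit times are 2 and 0 for a new gate, and 0 and 2 for an old gate. The start clause also has a *bypass* $(s_2,c)$ of transit time 6.

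The core is acyclic, and each of its paths contains at most one gate. Let $U_1$ be the total capacity leaving $s'$, let $U_2$ be the total capacity entering $t'$, and put $U:=U_1+U_2$.

**Definition 2.** *A* schedule of order $n\ge0$ *is a flow without waiting in the core with the following two properties. At each of the times $4,6,\dots,2n+6$, exactly $U_1$ units of commodity 1 leave $s'$, and they reach $t_1$ by time $2n+6$. At each of the times $2,4,\dots,2n+4$, exactly $U_2$ units of commodity 2 reach $t'$, having left $s_2$ at non-negative times.*

**Lemma 6.** *A schedule of order $n$ exists if and only if $R$ has a run of length $n$.*

*Proof.* Consider a schedule at time $2t+4$, where $0\le t\le n$. All arcs leaving $s'$ are saturated, and hence so are all arcs $(w_h,t_1)$. It follows that the straight lanes of coordinate $i$ all carry the same amount $x^t_i\in[0,1]$ of commodity 1, and that the crossing lanes carry $1-x^t_i$. The capacity left in the gate of a literal is thus the value of that literal at $x^t$.

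The flow reaching $t'$ at time $2t+4$ saturates every arc $(c,t')$. It passes new gates at time $2t+4$ and old gates at time $2t+2$. For $t\ge1$, the ordinary clauses therefore give $(x^{t-1},x^t)\in R$. For $t=0$ the bypass of the start clause is too long, so $2x^0_1\ge1$. For $t=n$ the bypass $(v,t_1)$ is too long, so commodity 1 fills $a^*$, and the end clause gives $x^n_2=0$. Hence $x^0,\dots,x^n$ is a run.

Conversely, take a run and put $x^{n+1}:=0$. At time $2t+4$, route commodity 1 through the lanes according to $x^t$. Use the bypass $(v,t_1)$ if $t<n$, and $a^*$ otherwise. Commodity 2 is routed as follows.

- The flow arriving at time 2 finds all gates empty.
- For an ordinary clause, the flow arriving at time 4 uses the old gates, which are empty at time 2. Later arrivals fit because $(x^{t-1},x^t)\in R$.
- For the start clause, the flow arriving at time 4 fits because $x^0_1\ge\frac12$. Later arrivals use the bypass.
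- For the end clause, the flow arriving at time $2t+4$ uses $a^*$ if $t<n$, and the gate of $1-x_2'$ if $t=n$.

Each gate belongs to only one clause, so these choices do not interfere. □

### 3.4 Placing the Plateaus

A plateau requires that *no* part of the network gains from the additional time step. We achieve this by forcing every particle through one of two rings. For $i=1,2$, *clock* $i$ is a ring of size 2 whose gates $a_i$ and $b_i$ have capacity $U_i$. We add both clocks, a source $s_1$, and a sink $t_2$ to the core, together with the following arcs.

| Arc at clock 1 | Transit time | Arc at clock 2 | Transit time |
|---|---|---|---|
| from $s_1$ to $a_1$ | 3 | from $t'$ to $a_2$ | 0 |
| from $b_1$ to $s'$ | 0 | from $b_2$ to $t_2$ | 1 |
| from $s_2$ to $b_1$ | 3 | from $s_1$ to $b_2$ | 2 |
| from $a_1$ to $t_2$ | 0 | from $a_2$ to $t_1$ | 1 |

Each clock has two intended routes, which traverse it in opposite orders:
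$$\begin{aligned}&\text{clock 1:}&& s_1,a_1,b_1,s',\text{core},t_1 &&\text{and}&& s_2,b_1,a_1,t_2,\\ &\text{clock 2:}&& s_2,\text{core},t',a_2,b_2,t_2 &&\text{and}&& s_1,b_2,a_2,t_1.\end{aligned}$$
If no bypass is used, all four routes have transit time 4.

**Lemma 7.** *Let $T=N+4$ with $N\ge1$. In this two-commodity instance,*
$$UN\le F(T)\le 2U\lceil N/2\rceil.$$
*For $N=2n+3$ with $n\ge0$, the upper bound is attained if and only if a schedule of order $n$ exists.*

*Proof.* For the lower bound, start $U_i/2$ units on both routes of clock $i$ at each of the times $0,\dots,N-1$. In the core, commodity 1 sends $\frac12$ along every straight lane and through $a^*$. Commodity 2 sends $\frac12$ through each of $b$ gates of every clause with threshold $b$. This flow is feasible and has value $UN$.

For the upper bound, consider any flow without waiting. A particle of commodity 1 cannot use an arc into $t_2$. So its first two gates are $a_1,b_1$ or $b_2,a_2$. A particle of commodity 2 cannot use an arc out of $s_1$. So its last two gates are $b_1,a_1$ or $a_2,b_2$. We call these two entries the *passage* of the particle. They occur in consecutive time steps.

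The gates of clock 1 can be used only at times $3,\dots,T-1$, and those of clock 2 only at times $2,\dots,T-2$. Fix a clock $i$ and renumber its usable steps as $0,\dots,N$. For $0\le h<N$, let $f_h$ and $\bar f_h$ be the amounts of flow whose passage begins in step $h$ at $a_i$ and at $b_i$, respectively. Consider the two sequences
$$f_0,\bar f_1,f_2,\dots\qquad\text{and}\qquad\bar f_0,f_1,\bar f_2,\dots$$
of length $N$. Every term is at most $U_i$. Two consecutive terms use the same gate in the same step, so their sum is also at most $U_i$. Each sequence thus has sum at most $U_i\lceil N/2\rceil$. Adding over both clocks gives the upper bound.

Now let $N=2n+3$, and suppose that the bound is attained. If a term of even index is removed from one of the sequences, the remaining terms form consecutive pairs. Hence $f_h=\bar f_h=U_i$ for all even $h$. These passages saturate both gates of the clock in all steps $0,\dots,N$. Consequently, no particle enters a clock gate outside its passage.

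The particles with passage $a_1,b_1$ therefore continue to $s'$, which they reach at times $4,6,\dots,2n+6$. They then travel inside the core to $t_1$ by time $T-1=2n+6$. The particles with passage $a_2,b_2$ travel inside the core from $s_2$ to $t'$, which they reach at times $2,4,\dots,2n+4$. Together they form a schedule of order $n$.

Conversely, extend a schedule along the first route of each clock. On the second route of clock $i$, start $U_i$ units at each of the times $0,2,\dots,N-1$. The two routes use each clock gate in steps of opposite parity. So the flow is feasible, and its value is $U(N+1)$. □

For even $N$, Lemma 7 gives $F(T)=UN<F(T+1)$. For odd $N$, it gives $F(T+1)=U(N+1)$, so there is a plateau at $T$ exactly if the upper bound is attained. Together with Theorem 1 and Lemma 6, this proves the following result.

**Theorem 3.** *Given a counter machine $M$, one can compute an instance with two commodities and integral capacities such that, for $T\ge8$, the function $F$ has a plateau at $T$ if and only if $T=2n+7$ with $n\in S(M)$. In particular, it is undecidable whether $F$ increases strictly from a given horizon on, even for two commodities.*

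For the last statement, mark only the halting state. Taking $S(M)$ to be the set of squares shows in addition that $F$ need not eventually be the sum of a linear and a periodic function.

## 4 Extensions

We now compare the two value functions. The core also shows that one cannot recognize the networks in which storage is dispensable.

**Theorem 4.** *It is undecidable whether an instance satisfies $F(T)=W(T)$ for all $T$. This holds even for acyclic instances with two commodities, integral capacities, and transit times at most 3.*

*Proof.* Take the core for a counter machine $M$ and halve all its transit times. Add an arc $(s_1,s')$ of capacity $U_1$ and transit time 2, and an arc $(t',t_2)$ of capacity $U_2$ and transit time 1.

For $T\le2$ no flow can be sent. For $T\ge3$, the first new arc is usable only at times $0,\dots,T-3$, and the second only at times $1,\dots,T-2$. Hence $W(T)\le U(T-2)$. For $T=3$ this bound is attained without waiting, as the commodities pass the gates at different times.

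Let $T=n+4$ with $n\ge0$. After doubling all times, the flows without waiting that attain the bound are exactly the schedules of order $n$. So $F(T)=U(T-2)$ if and only if $n=0$ or $n\in S(M)$.

With waiting, the bound is always attained. Follow the second half of the proof of Lemma 6, in its time scale, with $x^t=0$ for all $t$. Since $R$ contains the origin, only the arrival at time 4 for the start clause fails. But both gates of this clause are empty at time 2. We send two units through them and let one unit wait at the clause node until time 4.

Thus $F=W$ if and only if $S(M)$ contains all $n\ge1$. Marking all states except the halting state completes the reduction. □

Next we determine how far apart $F$ and $W$ can be. Let $\Lambda:[1,\infty)\to\mathbb R$ satisfy $\Lambda(2^j)=j$ for $j\in\mathbb N_0$ and be affine in between. This function is increasing and concave, and it satisfies $\Lambda(2x)=\Lambda(x)+1$ and $\Lambda(x)\le\log_2x$.

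As in [7], we remove waiting by spreading each particle over many starting times. Our distribution is not uniform, however, and it depends on the slack of the particle.

**Lemma 8.** *Let $1\le T\le T'$ and $D:=T'-T+1$. Every instance satisfies $W(T)\le\Lambda(1+T/D)\,F(T')$.*

*Proof.* Define the step function $\kappa(\xi):=\Lambda'(1+2|\xi|/D)/D$, where $\Lambda'$ is the right derivative. It is even and non-increasing in $|\xi|$, and
$$\int_{-r}^r\kappa(\xi)\,d\xi=\Lambda(1+2r/D)\qquad\text{for }r\ge0.$$
Its jumps are at $\pm(2^j-1)D/2$ for $j\ge1$, and these points lie in $D/2+\mathbb Z$. Put $\mu:=(D-1)/2$. For each $d\in\mathbb Z$, the function $\kappa$ then has a constant value $q(d)$ on the open unit interval centered at $d-\mu$.

Take a flow with horizon $T$, and a particle whose sequence has transit time $T-1-\sigma$. We replace it by copies that follow the same sequence without waiting and start at times $s=0,\dots,\sigma+D-1$. All copies arrive by time $T'-1$. Copy $s$ receives the amount of the particle multiplied by
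$$\varphi(s):=\min\{q(s),q(s-\sigma)\}.$$

We first check that the value is preserved. The points $s-\mu-\sigma/2$ are the midpoints of unit intervals that partition $[-(\sigma+D)/2,(\sigma+D)/2]$. Inside the interval belonging to $s$, we have
$$\varphi(s)=\min\{\kappa(\xi+\sigma/2),\kappa(\xi-\sigma/2)\}=\kappa(|\xi|+\sigma/2).$$
Therefore
$$\sum_s\varphi(s)=2\int_{\sigma/2}^{\sigma+D/2}\kappa(\xi)\,d\xi=\Lambda(2+2\sigma/D)-\Lambda(1+\sigma/D)=1.$$

It remains to bound the load of an arc $a$. Suppose that the particle enters $a$ at time $\theta$, after a prefix of transit time $o$. Then $0\le\theta-o\le\sigma$. Copy $s$ makes the same entry at time $\theta'=o+s$, so $s-\sigma\le\theta'-\theta\le s$. Since $q$ is unimodal, $\varphi(s)\le q(\theta'-\theta)$. The total amount entering $a$ at time $\theta'$ is thus at most
$$u_a\sum_{\theta=0}^{T-1}q(\theta'-\theta)\le u_a\int_{-T/2}^{T/2}\kappa(\xi)\,d\xi=u_a\,\Lambda(1+T/D).$$
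Here we used that the sum is the integral of $\kappa$ over an interval of length $T$. Dividing all amounts by $\Lambda(1+T/D)$ gives a feasible flow. □

The matching instances use an argument from [10]: without storage, all flow is inside a ring at one common time. With storage, we fit commodities of geometrically growing path lengths into nested time windows.

**Lemma 9.** *If $T'$ is odd and $T\le T'<2T$, then Lemma 8 holds with equality for an instance with $F(T')>0$.*

*Proof.* Let $L:=(T'+1)/2$, so that $D=2L-T\le L$ and $1+T/D=2L/D$. Take a ring of size $L$ with gates of capacity 1. For each $\ell\in\{D,\dots,L\}$ and each gate, there is a commodity of *type* $\ell$ that starts at this gate and has to pass $\ell$ consecutive gates. The arc from its source and the arc to its sink both have transit time $L-\ell$.

Consider a particle of type $\ell$ that does not wait, within horizon $T'$. It enters gates in at least $\ell$ consecutive time steps, all lying between $L-\ell$ and $L+\ell-2$. One of these steps is $L-1$. Hence $F(T')\le L$.

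With waiting and horizon $T$, type $\ell$ may pass its gates at any $\ell$ distinct times in the window
$$I_\ell:=\{L-\ell,\dots,T-1-L+\ell\},\qquad |I_\ell|=2\ell-D.$$
We say that type $\ell$ *uses* an $\ell$-element set $X\subseteq I_\ell$ *with weight* $w$ if each of its $L$ commodities sends $w$ units at these times. This loads every gate with $w$ at each time in $X$ and contributes $Lw$ to the value.

Put $\ell_i:=2^iD$, and choose $j\ge0$ with $\ell_j\le L<2\ell_j$. Let $X_0:=I_{\ell_0}$ and $X_i:=I_{\ell_i}\setminus I_{\ell_{i-1}}$ for $1\le i\le j$, and let $Y:=I_L\setminus I_{\ell_j}$. These sets are disjoint, with $|X_i|=\ell_i$ and $|Y|=2(L-\ell_j)$. We send the following flow.

- For $i<j$, type $\ell_i$ uses $X_i$ with weight 1.
- Type $\ell_j$ uses $X_j$ with weight $L/\ell_j-1$.
- Type $L$ spreads weight 1 evenly over all sets that consist of $Y$ and $2\ell_j-L$ elements of $X_j$.

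At a time in $X_j$ the load of a gate is $(L/\ell_j-1)+(2-L/\ell_j)=1$, and at all other times it is at most 1. Hence
$$W(T)\ge L\,(j+L/\ell_j)=L\,\Lambda(2L/D).$$
By Lemma 8, this bound and $F(T')\le L$ both hold with equality. □

**Theorem 5.** *For integers $1\le T\le T'$, every instance satisfies*
$$W(T)\le\Lambda\!\left(\frac{T'+1}{T'+1-T}\right)F(T').$$
*If the number of commodities is unrestricted, the factor is best possible whenever $T'$ is odd and $T'<2T$. For $1<\alpha<2$, the least $C$ such that $W(T)\le C\,F(T')$ holds for all instances and all $T'\ge\alpha T$ is $\Lambda(\alpha/(\alpha-1))$.*

*Proof.* The first two statements are Lemmas 8 and 9. If $T'\ge\alpha T$, the argument of $\Lambda$ is at most $\alpha/(\alpha-1)$. It converges to this number when $T\to\infty$ and $T'$ is the least odd integer with $T'\ge\alpha T$. □

For example, with one third more time, half of the flow can always be delivered without storage, and no larger fraction can be guaranteed. Without additional time we obtain $W(T)\le\log_2(T+1)\,F(T)$, which is tight when $T+1$ is a power of two. Replacing the ring by a grid gives the optimal bound in terms of the number of commodities.

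**Theorem 6.** *Every instance with $k$ commodities satisfies $W(T)\le k\,F(T)$. The factor $k$ cannot be reduced, even for acyclic networks.*

*Proof.* In a flow with waiting, some commodity sends at least a fraction $1/k$ of the value. On its own it can send this amount without waiting [8]. This proves the inequality.

For tightness, let $m\ge2$ be an integer, and put $\ell_i:=m^{i-1}$, $L:=\ell_k$, and $T:=2L-1$. Take a gate of capacity 1 for each point of $\Gamma:=\prod_{i=1}^k\{1,\dots,\ell_i\}$. Add an arc of transit time 1 from gate $x$ to gate $x+e_i$ whenever both exist. Source $s_i$ has arcs to all gates with $x_i=1$, and sink $t_i$ has arcs from all gates with $x_i=\ell_i$. These arcs have transit time $L-\ell_i$.

Every particle of commodity $i$ passes at least $\ell_i$ gates. As in Lemma 9, it enters a gate at time $L-1$ unless it waits. So $F(T)\le|\Gamma|$.

With waiting, commodity 1 sends one unit through every gate at time $L-1$. For $i\ge2$, use the windows of Lemma 9 with $D=1$, and let $\theta_1<\theta_2<\dots$ be the $2\ell_i-2\ell_{i-1}$ elements of $I_{\ell_i}\setminus I_{\ell_{i-1}}$. Consider each of the $|\Gamma|/\ell_i$ grid lines in direction $e_i$. For each $s=0,\dots,\ell_i-2\ell_{i-1}$, send one unit of commodity $i$ that enters the $h$-th gate of the line at time $\theta_{s+h}$.

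Units of the same commodity enter a given gate at different times, and different commodities use disjoint sets of times. The flow is thus feasible, and $W(T)\ge k(1-2/m)|\Gamma|$. Letting $m\to\infty$ proves the claim. □

**Conclusion.** Theorems 3 and 4 concern exact equalities over infinitely many horizons. Each single value $F(T)$ is still the optimum of a linear program, and we have proved no lower bound on the differences that carry the computation. We leave open whether $\sup_T\,(W(T)-F(T))$ can be computed up to a prescribed additive error. It would also be interesting to know whether the networks in Lemma 4, which can have exponential size, can be replaced by networks of polynomial size.

## References

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[2] M. Bellmore and R. R. Vemuganti. On multi-commodity maximal dynamic flows. *Operations Research*, 21:10–21, 1973.

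[3] A. M. Ben-Amram, S. Genaim, J. Ouaknine, and J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

[4] A. M. Bruckner and E. Ostrow. Some function classes related to the class of convex functions. *Pacific Journal of Mathematics*, 12:1203–1215, 1962.

[5] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[6] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5:691–703, 1976.

[7] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.

[8] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[9] M. Groß and M. Skutella. Maximum multicommodity flows over time without intermediate storage. In *Algorithms – ESA 2012*. Springer, 2012.

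[10] M. Groß and M. Skutella. A tight bound on the speed-up through storage for quickest multi-commodity flows. *Operations Research Letters*, 43:93–95, 2015. arXiv:1406.4799.

[11] A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.

[12] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.
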